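# DENSITY ESTIMATION UNDER MANY QUANTILE CONSTRAINTS: MINIMAX RATE AND SATURATION OF THE L² PROJECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much a density estimate can gain from known support and quantiles, and how much of this gain the projection of a kernel estimate achieves. The density lies in a nondegenerate Sobolev ball of integer order $s$ and vanishes outside $[0,T]$. Given $N$ observations and the exact quantiles of levels $j/n$, the minimax mean integrated squared error has order

$$r=\min\Big\{(N+n)^{-\frac{2s}{2s+1}},\ \Big(\frac{T}{n(N+n)}\Big)^{\frac{s}{s+1}}\Big\}.$$

Now fix $T<\infty$ and a compactly supported Lipschitz kernel of order at least $s$, smooth near the origin with nonzero second derivative there. For $n\le N^{15/16}$, the projected kernel estimate with the best non-random bandwidth has worst-case risk of exact order $r+N^{-1}n^{-11/15}$. It is rate optimal over the whole range $n\le N$ if and only if $s\le6$. Reweighting the sample before smoothing restores optimality for every $s$.

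## 1. INTRODUCTION

Musso and Oudjane [1] impose a priori knowledge on a density estimate by $L^2$ projection. Let $X_1,\dots,X_N$ be an i.i.d. sample from $f$, and let $\hat f_h=N^{-1}\sum_iK_h(\cdot-X_i)$, where $K_h=h^{-1}K(\cdot/h)$ may take negative values. They project $\hat f_h$ on the densities with prescribed support, moments or quantiles, and express the solution as a positive part. This extends the corrections for positivity and total mass of [2], [3]. Projecting on true constraints cannot increase the $L^2$ error. We ask how far the error can be reduced, by this method or by any other.

For a fixed number of constraints, reweighted kernel estimates are studied in [4], [5], [6]. The resulting gain is a second-order term of size $1/N$. The closest first-order result we know comes from simulation. Ben Abdellah, L'Ecuyer, Owen and Puchhammer [7, Section 5] draw one point in each of $N$ equiprobable strata. In dimension one they bound the integrated variance by $O(N^{-2}h^{-2})$, which gives the rate $N^{-4/3}$ for positive kernels. This is the stratified-sampling counterpart of our upper bound at $n=N$, $s=2$.

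We prove a lower bound for all estimators, valid for every $N$ and $n$, and show that it is attained. We then find the exact order of the risk of the method of [1] for fixed $T<\infty$, $n\le N^{15/16}$, non-random bandwidths and the kernels described above. This risk contains a term that no amount of smoothness removes. To our knowledge, neither this minimax rate nor this saturation was known.

## 2. GENERAL FRAMEWORK

### 2.1 Motivation

- **Quantile constraint:** a published table may give many quantiles of a salary distribution, while individual salaries are available only for a sample. Quantiles are dense where $f$ is large, and sampling noise is small where $f$ is small. The two sources should therefore complement each other.
- **Support constraint:** a bounded support limits the number of wide gaps between quantiles.
- **Zeros of the density:** a kernel carries noise from well populated regions into the wider gap around a zero of $f$. The projection can correct the mean of this noise on the gap, but not its slope.

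### 2.2 General formulation

Write $\|\cdot\|$ for the norm of $L^2(\mathbb R)$. Fix an integer $s\ge1$ and $L,T_0>0$ such that

$$L^2T_0^{2s+1}>c_s:=(2s)!\,(2s+1)!/(s!)^2. \tag{1}$$

For $T_0\le T\le\infty$, let $\mathcal F_T$ be the set of probability densities $f\in H^s(\mathbb R)$ that vanish outside $(0,T)$ and satisfy $\|f^{(s)}\|\le L$.

Condition (1) only excludes classes with at most one element. Indeed, integration by parts shows that the density $b\propto x^s(\ell-x)^s$ on $[0,\ell]$ uniquely minimizes $\|f^{(s)}\|^2$ among densities supported there, with value $c_s\ell^{-2s-1}$. We fix $\ell<T_0$ with $\|b^{(s)}\|<L$ and put $W_0=(T_0-\ell)/2$.

Let $F$ be the distribution function of $f$. Put $\xi_j=\inf\{x:F(x)\ge j/n\}$ for $0<j<n$, with $\xi_0=0$ and $\xi_n=T$. The intervals $I_j=[\xi_{j-1},\xi_j)$ are called *cells*. The minimax risk is

$$R=\inf_{\tilde f}\ \sup_{f\in\mathcal F_T}\mathbb E\|\tilde f-f\|^2,$$

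where $\tilde f$ may use the sample and all the $\xi_j$. The rate $r$ of the abstract equals $h_*^{2s}$, where

$$h_*=\min\Big\{(N+n)^{-\frac1{2s+1}},\ \Big(\frac T{n(N+n)}\Big)^{\frac1{2s+2}}\Big\}. \tag{2}$$

The kernel $K$ is fixed and satisfies two conditions.

- **(K1)** $K$ is Lipschitz, vanishes outside $[-1,1]$, and has $\int K=1$ and $\int x^iK=0$ for $1\le i<s$.
- **(K2)** $K$ is $C^4$ near $0$ and $K''(0)\ne0$.

Such kernels exist for every $s$: adding the $s$-th derivative of a suitable test function to a smooth kernel satisfying (K1) ensures (K2). Condition (K1) gives the usual bias bound $\|K_h*f-f\|\lesssim h^s$ [8, Chapter 1].

For $T<\infty$, let $g_h^*$ be the projection of $\hat f_h$ on

$$S=\Big\{g\in L^2:\ g\ge0,\ \ g=0\text{ outside }[0,T],\ \ \int_{I_j}g=\tfrac1n\text{ for all }j\Big\}.$$

By [1, Proposition 3.2],

$$g_h^*=(\hat f_h-\alpha_j)^+\quad\text{on }I_j, \tag{3}$$

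where the real number $\alpha_j$ is chosen to give mass $1/n$. We put

$$R^*=\inf_{h>0}\ \sup_{f\in\mathcal F_T}\mathbb E\|g_h^*-f\|^2 .$$

Let $\Pi$ be the orthogonal projection on the functions that vanish outside $[0,T]$ and have integral zero on each cell. Since $\langle\hat f_h-g_h^*,f-g_h^*\rangle\le0$, we have $\|g_h^*-f\|^2\le\langle\hat f_h-f,g_h^*-f\rangle$. As $g_h^*-f$ lies in the range of $\Pi$,

$$\|g_h^*-f\|\le\|\Pi(\hat f_h-f)\|\le\|\hat f_h-f\|. \tag{4}$$

The constants in $\lesssim,\gtrsim,\asymp$ depend only on $s,L,T_0,K$. In Sections 4 and 5.2, $T$ is finite and they may also depend on $T$.

## 3. CHARACTERIZATION OF THE MINIMAX RISK

We prove that $R\asymp r$. The first subsection hides perturbations between the quantiles of a density with a low plateau. The second constructs an estimator that attains the resulting bound.

### 3.1 A lower bound for all estimators

We use Assouad's lemma in the following form, obtained from [8, Theorem 2.12] by bounding the Kullback divergence by the $\chi^2$ divergence. Let $f_\omega=f_0+\sum_{i=1}^M\omega_iu_i$, $\omega\in\{0,1\}^M$, be densities, where the $u_i$ are orthogonal with a common norm. If $N\int u_i^2/f_\omega\le1$ for all $i,\omega$, then every estimator based on the sample has risk at least $cM\|u_1\|^2$ at some $f_\omega$, with $c>0$ absolute.

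Fix two smooth functions supported in $(0,1)$: a density $p$ equal to $1$ on $[1/4,3/4]$, and a function $\psi$ with $\int\psi=0$ and $\|\psi\|=1$. Write $p_W=W^{-1}p(\cdot/W)$. Fix $\varepsilon\in(0,1/2)$ such that

$$\|b^{(s)}\|+\varepsilon\|p_W^{(s)}\|\le L-\varepsilon\quad\text{for all }W\ge W_0.$$

**Proposition 3.1.** *For all $N\ge0$, $n\ge1$ and $T_0\le T\le\infty$, we have $R\gtrsim r$. This remains true if the levels $j/n$ are replaced by any $n-1$ levels in $(0,1)$ fixed in advance.*

PROOF Put $h=h_*$. Adding a fixed number of observations cannot increase $R$ and changes $r$ by a bounded factor, so we may assume $h\le W_0/4$. Define

$$T'=\min\{T,\max(T_0,nh)\},\qquad W=\frac{T'-\ell}2\asymp T',\qquad D=\max(W,nh).$$

By (2), $(N+n)h^{2s+1}\le1$, $\ n(N+n)h^{2s+2}\le\min(T,nh)\le T'$ and $(N+n)h\gtrsim1$. Hence

$$h^{2s+1}D\lesssim \frac W{N+n},\qquad D\lesssim(N+n)h. \tag{5}$$

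Set $\lambda=\varepsilon/(16D)$ and $\mu=\lambda W\le\varepsilon/16$. Consider the disjoint intervals $(1-a-\mu,1-a)$ with $a\in\{0,\mu,2\mu,\dots\}$ and $a+\mu\le\varepsilon$. There are at least $\varepsilon/(2\mu)$ of them, so one contains at most $2n\mu/\varepsilon\le W/(8h)$ of the levels. For this $a$, put

$$f_0=(1-a-\mu)\,b+\mu\,p_W(\cdot-\ell)+a\,p_W(\cdot-\ell-W).$$

This density vanishes outside $(0,T)$ and has $\|f_0^{(s)}\|\le L-\varepsilon$. It equals $\lambda$ on $P=\ell+[W/4,3W/4]$.

The interval $P$ contains at least $W/(4h)$ disjoint open intervals of length $h$, and at most $W/(8h)$ of the prescribed quantiles of $f_0$. So $M\asymp W/h$ of these intervals, say $(x_i,x_i+h)$, contain no prescribed quantile. Let

$$u_i=\theta\,\psi\Big(\frac{\cdot-x_i}h\Big),\qquad\theta^2=\frac{\kappa h^{2s}}W .$$

By (5),

$$\Big\|\sum_i\omega_iu_i^{(s)}\Big\|^2\lesssim\kappa,\qquad\frac{\theta^2h}\lambda\lesssim\frac\kappa{N+n},\qquad\frac{\theta^2}{\lambda^2}\lesssim\frac{\kappa D}{(N+n)h}\lesssim\kappa .$$

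For a small constant $\kappa$, every $f_\omega$ therefore belongs to $\mathcal F_T$, is at least $\lambda/2$ on $P$, and satisfies $N\int u_i^2/f_\omega\le1$.

The distribution functions of $f_\omega$ and $f_0$ agree outside the intervals $(x_i,x_i+h)$ and increase strictly on $P$. Thus all the $f_\omega$ have the same prescribed quantiles, which carry no information about $\omega$. Assouad's lemma gives $R\gtrsim M\theta^2h\asymp h^{2s}$. ∎

### 3.2 Attaining the bound by reweighting

Let $N_j$ be the number of observations in $I_j$. Define

$$\tilde f_h=\frac1n\sum_{j=1}^nZ_j,\qquad Z_j=\begin{cases}N_j^{-1}\sum_{X_i\in I_j}K_h(\cdot-X_i)&\text{if }N_j>0,\\ K_h(\cdot-\xi_{j-1})&\text{if }N_j=0.\end{cases}$$

When no cell is empty, these are the classical post-stratification weights. They are also the empirical likelihood weights of [4], [5] for our constraints.

**Proposition 3.2.** *Under (K1), for all $N\ge0$, $n\ge1$, $h>0$ and $f\in\mathcal F_T$,*

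$$\mathbb E\|\tilde f_h-f\|^2\lesssim h^{2s}+\frac1{(N+n)h}\min\Big(1,\frac T{nh}\Big). \tag{6}$$

*Consequently $R\asymp r$. For $T<\infty$, the projection of $\tilde f_{h_*}$ on $S$ also attains this rate.*

PROOF Put $w_j=\min(1,|I_j|/h)$, so that $\sum_jw_j\le\min(n,T/h)$. For $y,y'\in I_j$, the function $K_h(\cdot-y)-K_h(\cdot-y')$ has $L^1$ norm $\lesssim w_j$ and squared $L^2$ norm $\lesssim w_j/h$. Let $m_j=n\int_{I_j}K_h(\cdot-y)f(y)\,dy$, so that $n^{-1}\sum_j m_j=K_h*f$.

Given the counts, the $Z_j$ are independent. If $N_j>0$, then $Z_j$ has conditional mean $m_j$ and conditional integrated variance $\lesssim w_j/(hN_j)$. Since $N_j$ is binomial,

$$\mathbb E\,\frac{\mathbf 1_{N_j>0}}{N_j}\le\min\Big(1,\ \mathbb E\frac2{N_j+1}\Big)\le\min\Big(1,\frac{2n}{N+1}\Big)\lesssim\frac n{N+n}.$$

The expected conditional integrated variance of $\tilde f_h$ is thus $\lesssim\sum_jw_j/(n(N+n)h)$.

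The conditional mean of $\tilde f_h$ is $K_h*f+B$, where

$$B=\frac1n\sum_{j:N_j=0}\big(K_h(\cdot-\xi_{j-1})-m_j\big)=(K_h)'*\sum_{j:N_j=0}\Big(\frac jn-F\Big)\mathbf 1_{I_j}.$$

The first expression gives $\|B\|_1\lesssim n^{-1}\sum_{N_j=0}w_j$. The second gives $\|B\|_\infty\lesssim1/(nh)$. Since $\mathbb P(N_j=0)\le e^{-N/n}\le n/(N+n)$, we also get $\mathbb E\|B\|^2\lesssim\sum_jw_j/(n(N+n)h)$.

Adding the bias proves (6). At $h=h_*$ its right side is $\lesssim r$. Projection on $S$ cannot increase the error. ∎

## 4. CHARACTERIZATION OF THE RISK OF THE PROJECTION

We return to the estimate $g_h^*$ of [1]. The first subsection constructs a density at which every bandwidth has risk $\gtrsim N^{-1}n^{-11/15}$. The second proves an inequality for partitions into intervals of small mass. The third uses it to show that the example is the worst possible.

### 4.1 A density that defeats every bandwidth

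**Proposition 4.1.** *Assume (K1) and (K2). For every sufficiently large $n$ there is $f\in\mathcal F_T$ such that, for all $N\ge n^{16/15}$ and all $h>0$,*

$$\mathbb E\|g_h^*-f\|^2\gtrsim\eta:=N^{-1}n^{-11/15}.$$

PROOF The density has a plateau, which penalizes small bandwidths, and a zero of order four, which penalizes large ones.

Fix a smooth $v\ge0$ supported in $(\ell+W_0,T_0)$, with $v(x)=c_0(x-z)^4$ on an interval $[z-\rho,z+\rho]$ and $c_0>0$. Scale it so that $\int v\le1/2$ and $\|b^{(s)}\|+\|v^{(s)}\|<L$. Put

$$h_0=n^{-2/15},\qquad\lambda=\frac1{8nh_0},\qquad f=\Big(1-\lambda W_0-\int v\Big)b+\lambda\,p\Big(\frac{\cdot-\ell}{W_0}\Big)+v .$$

For large $n$, $f\in\mathcal F_T$, and $f=\lambda$ on $P=\ell+[W_0/4,3W_0/4]$. Call a cell *flat* if its $h_0$-neighbourhood lies in $P$. Flat cells have length $8h_0$ and, for large $n$, total length at least $W_0/4$.

Define $\Delta\asymp n^{-1/5}$ by $c_0\Delta^5/5=1/(2n)$. The interval $(z-\Delta,z+\Delta)$ has mass $1/n$, so it contains at most one quantile. One of its open halves therefore lies in a single cell. We take it to be $(z,z+\Delta)$; the argument for the other half is the same. Since $N\ge n^{16/15}$, we have $\eta\le n^{-9/5}$, and

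$$\frac\lambda{Nh_0}\asymp\frac{\Delta^3h_0}N\asymp\eta,\qquad\lambda^2\gtrsim\eta,\qquad\Delta^9\gtrsim\eta. \tag{7}$$

Write $e=\hat f_h-f$ and $d=g_h^*-f$. By (3), at each point of $I_j$,

$$\text{either }\ d=e-\alpha_j\quad\text{or}\quad d=-f. \tag{8}$$

Let $x,y$ lie in one cell, with $f(x),f(y)\ge m$. Then (8) gives

$$d(x)^2+d(y)^2\ge\tfrac12\min(Z^2,m^2),\qquad Z=e(x)-e(y).$$

Up to an additive constant, $Z$ is the average of the $\phi(X_i)$, where $\phi(t)=K_h(x-t)-K_h(y-t)$. With $\sigma^2=\operatorname{Var}\phi(X_1)$,

$$\mathbb EZ^2=(\mathbb EZ)^2+\frac{\sigma^2}N,\qquad\mathbb EZ^4\lesssim(\mathbb EZ)^4+\frac{\sigma^4}{N^2}+\frac{\|\phi\|_\infty^2\sigma^2}{N^3}.$$

If $N\sigma^2\gtrsim\|\phi\|_\infty^2$, then $\mathbb EZ^4\lesssim(\mathbb EZ^2)^2$. The Paley–Zygmund inequality then gives $\mathbb P(Z^2\ge\sigma^2/(2N))\gtrsim1$, so

$$\mathbb E\big[d(x)^2+d(y)^2\big]\gtrsim\min(\sigma^2/N,\ m^2). \tag{9}$$

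Finally, by (K2) there is a constant $H\ge1$ such that, for $h>H$, the estimate $\hat f_h$ is $C^4$ on $[0,T]$ with $|\hat f_h^{(4)}|\le12c_0$. We distinguish four cases.

- **Case 1: $h\le1/(8N\lambda)$.** Note that $1/(8N\lambda)\le h_0$. Let $x$ lie in a flat cell $I_j$. With probability at least $3/4$, no observation is within $h$ of $x$, and then $\hat f_h(x)=0$.

  The variable $\int_{I_j}\hat f_h$ has mean $1/n$ and variance $\lesssim1/(nN)$. Since $n/N\le n^{-1/15}$, it exceeds $1/(2n)$ with probability at least $3/4$ for large $n$. On that event, the inequality $1/n\ge\int_{I_j}(\hat f_h-\alpha_j)$ gives $-\alpha_j\le\lambda/2$.

  Hence $g_h^*(x)\le\lambda/2$ with probability at least $1/2$. Integration over the flat cells gives $\mathbb E\|d\|^2\gtrsim\lambda^2\gtrsim\eta$.

- **Case 2: $1/(8N\lambda)<h\le h_0$.** Take $x$ in the left half of a flat cell and $y=x+4h_0$. Then $\sigma^2=2\lambda\|K\|^2/h$ and $\|\phi\|_\infty\lesssim1/h$. Since $N\lambda h>1/8$, inequality (9) applies with $m=\lambda$. Integrating over $x$ and using (7),
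$$\mathbb E\|d\|^2\gtrsim\min\big(\lambda/(Nh_0),\lambda^2\big)\gtrsim\eta .$$

- **Case 3: $h_0<h\le H$.** Take $x\in z+(\Delta/4,\Delta/2)$ and $y=x+\Delta/2$. We may use $m\asymp\Delta^4$, and $\|\phi\|_\infty\lesssim\Delta/h^2$.

  Fix $0<\tau\le\rho/H$ such that $K''$ is continuous and nonzero on $[-2\tau,2\tau]$. For large $n$ we have $\Delta\le\tau h_0$. For $|t-z|\le\tau h$, the derivative
$$\phi'(t)=h^{-2}\Big[K'\Big(\frac{y-t}h\Big)-K'\Big(\frac{x-t}h\Big)\Big]$$
then has constant sign and modulus $\gtrsim\Delta/h^3$.

  The ranges of $\phi$ on the two intervals $z\pm[\tau h/2,\tau h]$ are thus at distance $\gtrsim\Delta/h^2$. So $|\phi-\mathbb E\phi(X_1)|\gtrsim\Delta/h^2$ throughout one of these intervals. Each has probability $\asymp h^5$, whence $\sigma^2\gtrsim\Delta^2h$. Since $Nh^5\ge Nn^{-2/3}\ge1$, inequality (9) applies. Integrating over $x$,
$$\mathbb E\|d\|^2\gtrsim\min\big(\Delta^3h_0/N,\ \Delta^9\big)\gtrsim\eta .$$

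- **Case 4: $h>H$.** Here $e^{(4)}\le-12c_0$ on $(z,z+\Delta)$. For $x\in z+(\Delta/6,\Delta/3)$, consider the five points $x+i\Delta/6$, $0\le i\le4$. By (8), either $|d|=f\gtrsim\Delta^4$ at one of them, or $d$ and $e$ have the same fourth difference on them. That difference has modulus $\gtrsim\Delta^4$. In both cases $\sum_id(x+i\Delta/6)^2\gtrsim\Delta^8$. Integrating, $\|d\|^2\gtrsim\Delta^9\gtrsim\eta$. ∎

### 4.2 An inequality for partitions of small mass

We use the classical sublevel set estimate (see [9]). If $k\ge1$ and $g$ is $C^k$ on an interval $U$ with $|g^{(k)}|\ge A$, then

$$|\{x\in U:|g(x)|\le y\}|\le C_k(y/A)^{1/k}. \tag{10}$$

**Proposition 4.2.** *Let $f\in\mathcal F_T$ and $nh^{s+1}\le1$. Partition $[0,T]$ into finitely many intervals $J$ with $|J|\le h$ and $\int_Jf\le1/n$. For every even $k$ with $2\le k<s$,*

$$\sum_J|J|^2\int_J|f^{(k)}|\lesssim\frac{h^{1-k}}n+n^{-\frac3{k+1}}. \tag{11}$$

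PROOF Put $u=f^{(k)}$ and $q=s-k$. We have $\|f^{(s)}\|_1\le L\sqrt T$. The function $u$ is continuous, vanishes outside $(0,T)$, and has $\|u\|_\infty\lesssim1$. Taylor's formula and the equivalence of norms on polynomials of degree less than $s$ give

$$|J|^{k+1}\sup_J|u|\lesssim\frac1n+|J|^s\int_J|f^{(s)}|. \tag{12}$$

Consider first the intervals with $|J|^s\int_J|f^{(s)}|>1/n$. By (12), their total contribution to (11) is $\lesssim h^{s+2-k}\|f^{(s)}\|_1\lesssim h^{1-k}/n$. We discard them.

Let $A_0=1/(nh^{k+1})$. The set $\{|u|\le A_0\}$ contributes at most $Th^2A_0=Th^{1-k}/n$. It remains to treat the sets

$$E_A=\{A<|u|\le2A\},\qquad A=2^iA_0<\|u\|_\infty,\quad i\ge0 .$$

By (12), each remaining $J$ that meets $E_A$ has length at most $t_A:=C(nA)^{-1/(k+1)}$. Let $\mathcal U_A$ be the family of components of $\{|u|>A/2\}$ that meet $E_A$.

*There are $\lesssim A^{-1/q}$ such components.* We use a partition in the manner of [10]. Divide $[0,T]$ into at most $2m$ pieces, each of length at most $T/m$ and with $\int|f^{(s)}|\le L\sqrt T/m$. On each piece, $u$ is within $Cm^{-q}$ of a polynomial $Q$ of degree less than $q$. Choose an integer $m\asymp A^{-1/q}$ that makes this error at most $A/8$.

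At most $2m$ components contain a division point. Any other $U\in\mathcal U_A$ lies in one piece, with $|Q|\le5A/8$ at its endpoints and $|Q|>7A/8$ somewhere inside. Then $Q$ is nonconstant and has a critical point in $U$. Each piece therefore contains at most $q$ such components, which proves the count.

*For each $U\in\mathcal U_A$, the remaining intervals that meet $E_A\cap U$ satisfy $\sum|J|^3\lesssim t_A^3$.* At most two of them are not contained in $U$, and these contribute at most $2t_A^3$. If $J\subset U$ and $|J|\ge t$, Markov's inequality shows that $f\le2/(nt)$ on at least half of $J$. By (10), such intervals have total length $\lesssim(ntA)^{-1/k}$. Summing over those contained in $U$,

$$\sum|J|^3=\int_0^{t_A}2t\sum_{|J|\ge t}|J|\;dt\lesssim t_A^{2-1/k}(nA)^{-1/k}\asymp t_A^3 .$$

Together, these two facts bound the contribution of $E_A$ by a constant times

$$A^{1-1/q}(nA)^{-\frac3{k+1}}=n^{-\frac3{k+1}}A^\beta,\qquad\beta=\frac{k-2}{k+1}-\frac1q .$$

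We have $\beta\ne0$, because $(k-2)q$ is even and $k+1$ is odd. If $\beta>0$, the sum over the dyadic values $A\lesssim1$ is $\lesssim n^{-3/(k+1)}$. If $\beta<0$, it is $\lesssim A_0^{1-1/q}h^3$. Since $A_0\ge h^q$, this is at most $A_0h^2=h^{1-k}/n$. ∎

### 4.3 The exact order and the critical smoothness

**Proposition 4.3.** *Fix $T_0\le T<\infty$ and a kernel satisfying (K1) and (K2). Then*

$$R^*\asymp r+N^{-1}n^{-11/15}\qquad\text{for }1\le n\le N^{15/16}, \tag{13}$$

*and the upper bound holds for all $1\le n\le N$. In particular:*

- *If $s\le6$, then $R^*\asymp R$ for $1\le n\le N$.*
- *If $s\ge7$ and $n=\lfloor N^\gamma\rfloor$ with $\frac{15}{4s-11}<\gamma\le\frac{15}{16}$, then*
$$R^*/R\asymp N^{\frac{\gamma(4s-11)-15}{15(s+1)}}\longrightarrow\infty .$$

PROOF The lower bound follows from Propositions 3.1 and 4.1. For bounded $n$ we have $r\gtrsim1/N$, so Proposition 3.1 alone suffices.

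For the upper bound, let $n\le N$ and take

$$h=\min\{(nN)^{-1/(2s+2)},\,n^{-2/15}\},$$

so that $nh^{s+1}\le1$. Put $\delta(x)=\min(h,|I_j|)$ for $x\in I_j$. The operator $\Pi$ subtracts the mean on each cell. We use Poincaré's inequality on cells shorter than $h$, and the bound $|K_h|\lesssim1/h$ on the others. This gives

$$\|\Pi K_h(\cdot-y)\|^2\lesssim h^{-4}\int_0^T\delta(x)^2\,\mathbf 1_{|x-y|\le h}\,dx .$$

By (4) and the bias–variance decomposition,

$$\mathbb E\|g_h^*-f\|^2\lesssim h^{2s}+\frac1{Nh^4}\int_0^T\delta(x)^2\,\big[F(x+h)-F(x-h)\big]\,dx. \tag{14}$$

The odd terms of the Taylor expansion of $f$ cancel on the symmetric window, so

$$F(x+h)-F(x-h)\lesssim\sum_{\substack{0\le k<s\\k\text{ even}}}h^{k+1}|f^{(k)}(x)|+h^s\int_{x-h}^{x+h}|f^{(s)}| .$$

We show that each term contributes $\lesssim h^2/n$ to the integral in (14). The term $k=0$ gives $(h/n)\sum_j\min(h,|I_j|)^2\le Th^2/n$. The remainder gives $\lesssim h^{s+3}\le h^2/n$.

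For $k\ge2$, cut each cell longer than $h$ into intervals of length between $h/2$ and $h$. Then $\delta\le2|J|$ on each interval $J$ of the refined partition. By Proposition 4.2, the contribution is

$$\lesssim h^2\big(n^{-1}+h^{k-1}n^{-3/(k+1)}\big).$$

This is $\lesssim h^2/n$, because $h\le n^{-2/15}$ and, for every integer $k\ge2$,

$$\frac{2(k-1)}{15}+\frac3{k+1}-1=\frac{(2k-7)(k-4)}{15(k+1)}\ge0 .$$

Equality holds at $k=4$, the order of the zero in Proposition 4.1. We conclude that

$$R^*\lesssim h^{2s}+\frac1{nNh^2}\lesssim(nN)^{-\frac s{s+1}}+N^{-1}n^{-11/15}.$$

The usual bandwidth $N^{-1/(2s+1)}$ and (4) also give $R^*\lesssim N^{-2s/(2s+1)}$. For $n\le N$ we have $r\asymp\min\{N^{-2s/(2s+1)},(nN)^{-s/(s+1)}\}$, so the upper bound follows.

If $s\le6$, then $s/(s+1)<13/15$. For $n\le N$ this yields

$$N^{-1}n^{-11/15}\le\min\{N^{-1},(nN)^{-13/15}\}\lesssim r.$$

If $s\ge7$, the stated interval of exponents $\gamma$ is nonempty, and $r\asymp(nN)^{-s/(s+1)}$ on it. Dividing (13) by $r$ gives the stated ratio. ∎

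At $\gamma=15/16$, the projected kernel estimate has rate $N^{-27/16}$ for every $s\ge7$. The estimator of Proposition 3.2 improves on it by a factor of order $N^{(4s-27)/(16(s+1))}$, and by Proposition 3.1 no estimator improves on it by more. This exponent tends to $1/4$ as $s\to\infty$.

## 5. APPLICATIONS

### 5.1 Application to the support constraint

For $n\le N$, Propositions 3.1 and 3.2 show that quantiles improve the classical rate exactly when $n\gg TN^{1/(2s+1)}$.

If the data are only known to be positive, then $T=\infty$ and $R\asymp(N+n)^{-2s/(2s+1)}$. Up to constants, an exact quantile is then worth one observation.

If $T$ is fixed and finite, and $N^{1/(2s+1)}\ll n\ll N$, then $R\asymp(nN)^{-s/(s+1)}$. This is of smaller order than both the risk $N^{-2s/(2s+1)}$ of the sample alone and the risk $n^{-2s/(s+1)}$ of the quantiles alone.

### 5.2 Application to moment constraints

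For moments, there is neither such a joint gain nor saturation. We record this for comparison; the proof is a standard dimension count.

**Proposition 5.1.** *Fix $T_0\le T<\infty$ and let $N,n\ge1$. Replace the quantiles by the values $\int f\varphi_i$, where $\varphi_1,\dots,\varphi_n\in L^1(0,T)$ are fixed in advance. The minimax risk is $\gtrsim\min\{N^{-2s/(2s+1)},n^{-2s}\}$. For $\varphi_i(x)=x^i$, under (K1), the projected kernel estimate with a suitable bandwidth attains this order for every $s$.*

PROOF Let $f_0=(1-\varepsilon)b+\varepsilon p_{W_0}(\cdot-\ell)$ and $M=\max(n,\lceil N^{1/(2s+1)}\rceil)$. Cut the plateau $\ell+[W_0/4,3W_0/4]$ into $2M$ intervals of length $h\asymp1/M$, and place a rescaled copy of $\psi$ on each. Every $u$ in the span of these copies satisfies $\|u^{(s)}\|\lesssim h^{-s}\|u\|$ and $\|u\|_\infty\lesssim h^{-1/2}\|u\|$.

This span contains $M$ orthogonal functions $u_i$ of norm $\kappa h^{s+1/2}$ on which all $n$ functionals vanish. For a small constant $\kappa$, the corresponding $f_\omega$ lie in $\mathcal F_T$ and Assouad's lemma applies. It gives the lower bound $M^{-2s}$ up to a constant.

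For moments, (4) holds with $\Pi$ the projection on the orthogonal complement in $L^2(0,T)$ of the polynomials of degree at most $n$. Jackson's inequality gives $\|\Pi f\|\lesssim n^{-s}$, and $\|\hat f_h\|\lesssim h^{-1/2}$. A large bandwidth therefore gives risk $\lesssim n^{-2s}$. The usual bandwidth gives risk $\lesssim N^{-2s/(2s+1)}$. ∎

## 6. CONCLUSION

For univariate Sobolev densities of integer smoothness, we have found the order of the smallest risk attainable from a sample, a support constraint and quantiles of equally spaced levels. On a fixed bounded interval, under (K1) and (K2), the projected kernel estimate of [1] attains it throughout $n\le N$ exactly when $s\le6$. Beyond this smoothness, zeros of order four cause a polynomial loss, which reweighting removes.

The lower bound for the projection concerns a single non-random bandwidth, which may depend on $f$. It does not cover bandwidths that vary with the location or the sample. We have not determined the order of $R^*$ for $n>N$, or for $s\ge7$ and $N^{15/16}<n\le N$.
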